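\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Impulsive Stabilization of Discrete-Time Systems by Triggering Alone:\\ An Exact Local Threshold with a Universal Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study event-triggered impulsive control in which the impulse amplitudes are listed in advance. An event only tells the actuator to fire the current entry of the list, or one of finitely many entries. Events occur at periodic sampling times, obey a minimum separation and a frequency budget, and take effect after a known constant delay. For a twice continuously differentiable plant whose sampled linearization is stabilizable, we prove that local exponential stabilization is possible if and only if the unstable entropy of the linearization is smaller than the capacity of the event constraints. Thus the data-rate limit is attained with no decoder. Moreover, almost every randomly drawn list, scaled by the decay envelope, works for all such plants, delays and constraints simultaneously. For example, if the state is sampled at every step, events carry no data and impulses may not be consecutive, then the condition is that the product of the moduli of the unstable eigenvalues is less than the golden ratio. Three examples are given.
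\end{abstract}

\section{Introduction}

An impulsive controller for a discrete-time system acts at isolated steps and applies zero input at all others. Each impulse involves two decisions, its time and its amplitude. Time-triggered control fixes the times in advance and obtains all its feedback from the amplitudes. Event-triggered control lets the times depend on the state as well. To understand what triggering contributes, one needs to know how much feedback the times can supply by themselves.

Our starting point is the periodic event-triggering algorithm of \citet{ZB}. The state is sampled every $\Delta$ steps, an event occurs when a Lyapunov function exceeds $a(1-b)^k$, and a state-feedback impulse arrives $\Gamma$ steps later. They give a sufficient condition for stability, and they single out the exclusion of consecutive impulses as a main difficulty in discrete time. Their proof shows that at every event the Lyapunov function is within a fixed factor of the threshold. In their scalar example, the size of each impulse is therefore known beforehand, up to a bounded factor. This suggests the following question. \emph{If the amplitudes are fixed entirely in advance, which plants can be stabilized by choosing when to fire, how fast, and with how few impulses?}

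A necessary condition comes from the data-rate theorems \citep{NE,TM,NEMM}: the pattern of events must carry information as fast as the plant generates it. The information in event times has been exploited by \citet{KB} and \citet{KTCF}. The closest result is that of \citet{PHL}, who determine the exact limit for linear systems when silence is free and other symbols are rationed. These schemes rely on a \emph{decoder} at the receiving end, which accumulates symbols and uses a plant model to compute the input. They count messages, and the input need not vanish between messages. Binary and other coarse control codes for multidimensional plants are studied by \citet{LB}. Recent work on spiking control gives sufficient conditions for stability \citep{PPSH,FPHF}, and \citet{NO} prove that event-based actuation with freely computed amplitudes can outperform periodic actuation. We know of no earlier exact condition for general plants when the events drive the plant directly.

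We show that the decoder is unnecessary. Let the actuator hold a table of amplitudes, and let each event fire the current entry, multiplied by the envelope $a(1-b)^k$. Under the controllability and hyperbolicity conditions of Assumption~\ref{A}, a $C^2$ plant can then be locally stabilized at rate $1-b$ whenever the necessary condition holds strictly. This holds in every dimension and for every known constant delay, sampling period, minimum separation and frequency budget. The table does not have to be designed either: \emph{almost every table works for all of these plants and parameters at once}. All knowledge of the plant can reside in the trigger. Some irregularity in the table is needed, since constant amplitudes can miss the limit by more than a factor of two (Example~\ref{ex3}).

The difficulty is geometric. Counting shows that there are enough firing patterns, but their effects on the state overlap, and we must prove that they cover \emph{every} point of a ball. Such effects form a self-affine type of set. Absolute continuity for related random constructions was proved by \citet{PSS}, and sufficient conditions for typical self-affine sets to have interior were given by \citet{FF}. Our proof uses three known ideas: second moments of random subset sums \citep{Lueker}, the convolution of a measure of nearly full dimension with one having Fourier decay of Erd\H{o}s--Kahane type \citep{Shmerkin}, and covering by random translates \citep{ER}. We add a determinant estimate that handles all resonances between modes, and a selection argument that removes the remaining null set of states for all plants simultaneously.

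Section~\ref{S2} formulates the problem. Section~\ref{S3} contains the main result and its proof. Examples follow in Section~\ref{S4}, and Section~\ref{S5} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The closed ball with center $y$ and radius $\rho$ is $\B(y,\rho)$, and $\B(\rho)=\B(0,\rho)$. For a set $E$, $|E|$ is its cardinality or Lebesgue measure, according to context. The unit sample is $\delta[k]$, $\ln^+t=\max\{0,\ln t\}$, and $h_2(p)=-p\ln p-(1-p)\ln(1-p)$. The letter $K$ denotes positive constants that may change between occurrences. Probability spaces are complete, so projections of Borel sets are events.

\section{Problem Formulation}\label{S2}

Consider the system
\begin{equation}\label{sys}
x(k+1)=f(x(k),u(k)),\qquad x(0)=x_0,
\end{equation}
where $f:\R^n\times\R^m\to\R^n$ is of class $C^2$ and $f(0,0)=0$. Put $A=\partial_xf(0,0)$ and $B=\partial_uf(0,0)$.

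Fix integers $\Delta\ge1$ (the sampling period), $\Gamma\ge0$ (the delay) and $Q\ge1$. A \emph{trigger} is any rule that produces at time $j\Delta$ a symbol $s_j\in\{0,1,\dots,Q\}$ from the samples $x(0),x(\Delta),\dots,x(j\Delta)$. We call the index $j$ a \emph{slot}, and say that an \emph{event} occurs when $s_j\ne0$. The case of main interest is $Q=1$, in which an event carries no data.

A \emph{table} is a fixed family of vectors $\zeta_j^q\in[-1,1]^m$, for $j\ge0$ and $1\le q\le Q$. We always set $\zeta_j^0=0$. Given $a>0$ and $0<b<1$, the input is
\begin{equation}\label{pulse}
u(k)=\sum_{j\ge0}a(1-b)^{j\Delta}\,\zeta_j^{s_j}\,\delta[k-(j\Delta+\Gamma)].
\end{equation}
Each event thus produces one delayed impulse, which does not depend on earlier events. ``Almost every table'' refers to independent entries that are uniformly distributed on $[-1,1]^m$.

Given an integer $d\ge1$ and a number $r>0$, a symbol sequence is \emph{admissible} if its events are at least $d$ slots apart and
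\[
\limsup_{N\to\infty}\frac1N\,|\{j<N:s_j\ne0\}|\le r .
\]
Taking $r=1$ removes the frequency budget.

\begin{definition}\label{D}
A trigger \emph{stabilizes \eqref{sys} at rate $1-b$} if
\begin{itemize}
\item for each $\varepsilon>0$, all sufficiently small $x_0$ give $\|x(k)\|+\|u(k)\|<\varepsilon$ for all $k\ge0$;
\item there is $\kappa>0$ such that, for all sufficiently small $x_0$, the symbol sequence is admissible and $\|x(k)\|+\|u(k)\|\le\kappa(1-b)^k$ for all $k\ge0$.
\end{itemize}
\end{definition}

Write $\gamma=1-b$. Split $\R^n=E^u\oplus E^s$ into the spectral subspaces of $A$ for $|\lambda|>\gamma$ and $|\lambda|\le\gamma$. Let $A_u,A_s,B_u$ be the corresponding blocks.

\begin{assumption}\label{A}
The following conditions hold.
\begin{itemize}
\item[(A1)] No eigenvalue of $A$ has modulus $1-b$.
\item[(A2)] The pair $(A_u^\Delta,B_u)$ is controllable.
\end{itemize}
\end{assumption}

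\begin{remark}
Condition (A1) excludes at most $n$ values of $b$. For a linear plant, (A2) is necessary for any input supported on the times $j\Delta+\Gamma$ to achieve the rate $1-b$. Complex eigenvalues, Jordan blocks and eigenvalues whose ratios are roots of unity are all allowed.
\end{remark}

Two numbers will be compared. The first is the entropy of the plant relative to the required rate,
\[
H(b)=\sum_{i=1}^n\ln^+\frac{|\lambda_i(A)|}{1-b}.
\]
The second is the capacity of the event constraints,
\begin{equation}\label{cap}
C=C(d,r,Q)=\max_{0\le\varrho\le\min\{r,1/d\}}\chi(\varrho),
\end{equation}
where
\[
\chi(\varrho)=\bigl(1-(d-1)\varrho\bigr)\,h_2\Bigl(\frac{\varrho}{1-(d-1)\varrho}\Bigr)+\varrho\ln Q .
\]
This is the usual run-length count \citep[see][]{ZW}. There are $Q^p\binom{N-(d-1)(p-1)}{p}$ words of length $N$ with $p$ events at least $d$ apart. By Stirling's formula, the number of such words with $p\le rN$ is $e^{(C+o(1))N}$. Note that $C$ is positive and continuous in $r$.

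\section{Main result}\label{S3}

\begin{theorem}\label{Th}
Fix $m$ and $Q$.
\begin{itemize}
\item[(i)] If $\Delta H(b)>C$, then no trigger stabilizes \eqref{sys} at rate $1-b$, whatever the table. This remains true if \eqref{pulse} is replaced by any rule that computes $u(k)$ from $k$ and the symbols produced up to time $k$.
\item[(ii)] Almost every table has the following property. For every $n$, every system \eqref{sys}, and all parameters $a,b,\Delta,\Gamma,d,r$ such that Assumption~\ref{A} holds and
\[
\Delta H(b)<C(d,r,Q),
\]
some trigger stabilizes \eqref{sys} with the input \eqref{pulse} at rate $1-b$.
\end{itemize}
\end{theorem}

Part (i) is the familiar volume argument of data-rate theory. The new statement is part (ii), in which the exceptional set of tables does not depend on the plant. If the rate is left free, the criterion has no borderline case.

\begin{corollary}\label{Cor}
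For almost every table, the following holds for all $a,\Delta,\Gamma,d,r$ and all systems \eqref{sys} with $(A^\Delta,B)$ stabilizable. Stabilization by \eqref{pulse} is possible for some $b\in(0,1)$ if and only if
\begin{equation}\label{iff}
\Delta\sum_{i=1}^n\ln^+|\lambda_i(A)|<C(d,r,Q).
\end{equation}
For $r=1$, the number $e^C$ is the positive root of $t^d=t^{d-1}+Q$. In particular, for $\Delta=Q=r=1$ and $d=2$, condition \eqref{iff} reads
\[
\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}<\frac{1+\sqrt5}{2}.
\]
\end{corollary}

\begin{proof}
If \eqref{iff} holds, then Theorem~\ref{Th}(ii) applies for all small $b>0$. If it fails, then $A$ has an eigenvalue of modulus greater than one, so $\Delta H(b)>\Delta H(0)\ge C$ for all $b>0$. For $r=1$, the word counts satisfy $w_N=w_{N-1}+Qw_{N-d}$, which gives the value of $e^C$.
\end{proof}

The theorem rests on a statement about the expanding linear system
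\begin{equation}\label{lin}
z_{j+1}=F\bigl(z_j+G\zeta_j^{s_j}\bigr).
\end{equation}

\begin{proposition}\label{Pr}
Almost every table has the following property. Let $n,d,r$ be arbitrary, and let $(F,G)\in\R^{n\times n}\times\R^{n\times m}$ be controllable, with $F$ invertible, $\|F^{-1}\|<1$ and $\ln|\det F|<C(d,r,Q)$. Then there are $\rho,R'>0$, points $y_i\in\R^n$, and slots $j_1<j_2<\cdots$ with $j_{i+1}-j_i=o(j_i)$, such that for every $i$ and every value $z_{j_i}\in\B(y_i,\rho)\cup\{0\}$, some word on $[j_i,j_{i+1})$ gives
\[
z_{j_{i+1}}\in\B(y_{i+1},\rho/2),\qquad \|z_j\|\le R'\quad(j_i\le j\le j_{i+1}).
\]
The words can be chosen so that every sequence consisting of zeros before some $j_i$, and of such words afterwards, is admissible.
\end{proposition}

\subsection{Proof of Theorem~\ref{Th} from Proposition~\ref{Pr}}

\begin{proof}[Proof of (i)]
Suppose a stabilizing trigger exists. Choose $\eta>0$ with $\Delta(H(b)-\eta)>C(d,r+\eta,Q)$. In suitable norms on $E^u$ and $E^s$ we have $\|A_s\|<\|A_u^{-1}\|^{-1}$. Hence every matrix close enough to $A$ preserves the cone $\{\|e^s\|\le\|e^u\|\}$ and annihilates no nonzero vector in it. On a graph over $E^u$ contained in this cone, such a matrix multiplies the volume projected to $E^u$ by at least $e^{-\eta}|\det A_u|$. Choose $\varepsilon$ so that $\partial_xf(x,u)$ is this close to $A$ when $\|x\|,\|u\|\le\varepsilon$. Let $D$ be a ball of $E^u$ about the origin on which both parts of Definition~\ref{D} hold with this $\varepsilon$.

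Fix a word of length $N$ whose inputs have norm at most $\varepsilon$, and apply these inputs in open loop. Consider the compact set of $x_0\in D$ for which $\|x(k)\|\le\varepsilon$ for $k\le N\Delta$ and $\|x(N\Delta)\|\le\kappa\gamma^{N\Delta}$. Differences of two such solutions evolve by averages of $\partial_xf$. So the map $x_0\mapsto x^u(N\Delta)$ is injective on this set, and its Jacobian is at least $(e^{-\eta}|\det A_u|)^{N\Delta}$. The set therefore has measure at most $Ke^{-(H(b)-\eta)N\Delta}$ in $E^u$.

Let $\Omega_N$ be the union of these sets over words with separation $d$ and at most $(r+\eta)N$ events. By the choice of $\eta$, $|\Omega_N|\to0$. But each $x_0\in D$ lies in $\Omega_N$ for all large $N$. This contradicts Fatou's lemma.
\end{proof}

\begin{proof}[Proof of (ii)]
Take a table as in Proposition~\ref{Pr}. If $E^u=\{0\}$, no events are needed, by (A1). Otherwise put $z_j=x(j\Delta+\Gamma)/(a\gamma^{j\Delta})$. The trigger can compute $z_j$ at time $j\Delta$, because all inputs before time $j\Delta+\Gamma$ come from earlier symbols. Taylor's formula gives
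\begin{equation}\label{norm}
z_{j+1}=\gamma^{-\Delta}\bigl(A^\Delta z_j+A^{\Delta-1}B\zeta_j^{s_j}\bigr)+e_j,
\qquad \|e_j\|\le K(Z)\gamma^{j\Delta}\ \text{ if }\|z_j\|\le Z .
\end{equation}
Apart from $e_j$, the $E^u$ component of \eqref{norm} is \eqref{lin} with $F=\gamma^{-\Delta}A_u^\Delta$ and $G=A_u^{-1}B_u$. This pair is controllable, $\ln|\det F|=\Delta H(b)$, and $\|F^{-1}\|<1$ in suitable coordinates. Let $\rho,R',y_i,j_i$ be given by the proposition.

The matrix $\gamma^{-\Delta}A_s^\Delta$ is Schur stable by (A1). Hence the $E^s$ component stays below a fixed bound $R''$ as long as the starting value and the errors have norm at most one. Choose $Z\ge1$ so that $\|z\|\le Z$ whenever $\|z^u\|\le R'+1$ and $\|z^s\|\le R''$.

By continuity there are numbers $\sigma_i$, strictly decreasing to zero, such that for $\|x_0\|\le\sigma_i$ the uncontrolled solution obeys
\begin{equation}\label{wait}
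\|x(k)\|\le a\gamma^k\gamma^{j_i\Delta}\qquad(0\le k\le j_i\Delta+\Gamma).
\end{equation}
Define the trigger as follows. If $x_0=0$, it stays silent. If $\sigma_{i+1}<\|x_0\|\le\sigma_i$, it stays silent before slot $j_i$ and then emits the word of the proposition for the value $0$. At each later slot $j_l$ it begins the word for the current value $z^u_{j_l}$.

We check that this is well defined when $i$ is large. By \eqref{wait}, $\|z_{j_i}\|\le\gamma^{j_i\Delta}$. As long as $\|z_j\|\le Z$, we have $\|e_j\|\le1$, and during stage $l\ge i$ the $E^u$ component differs from its planned value by at most
\[
K\gamma^{j_l\Delta}\,(j_{l+1}-j_l+1)\,\|F\|^{j_{l+1}-j_l}.
\]
This tends to zero because $j_{l+1}-j_l=o(j_l)$. For large $i$ it is therefore at most $\min\{1,\rho/2\}$ for all $l\ge i$. Induction on $j$ now gives $\|z_j\|\le Z$ for all $j\ge j_i$, and $z^u_{j_l}\in\B(y_l,\rho)$ for all $l>i$.

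Consequently $\|x(k)\|+\|u(k)\|\le K\gamma^k$ for $k\ge j_i\Delta+\Gamma$, with $K$ independent of $i$. Before that time the input is zero and \eqref{wait} holds. This proves the second part of Definition~\ref{D}. It also bounds $\|x(k)\|+\|u(k)\|$ by $K\gamma^{j_i\Delta}$ for all $k$. Since $i\to\infty$ as $x_0\to0$, the first part follows.
\end{proof}

\subsection{Proof of Proposition~\ref{Pr}}

We may take $r$ rational, by continuity of $C$. Fix $n,d,r$. The pairs $P=(F,G)$ in the proposition form an open subset of a Euclidean space, and every open cover of this set has a countable subcover. It is therefore enough to fix one pair $P_0=(F_0,G_0)$ and to find a deterministic neighborhood of it such that, almost surely, the conclusion holds for all pairs in that neighborhood.

Put $H_0=\ln|\det F_0|$. Choose $0<\varrho<r_1<r$ with $\varrho<1/d$ and $h:=\chi(\varrho)>H_0$. Then choose $\epsilon>0$ with
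\begin{equation}\label{eps}
\epsilon<\min\{1/4,\ r-r_1\},\qquad (1+2n\epsilon)H_0\le h .
\end{equation}

\textbf{Probes.} For any $j_0$, the columns of $F_0^{-j}G_0$ with $j\ge j_0$ span $\R^n$. We can thus choose successively offsets $d\le o_1<\dots<o_n$, at least $d$ apart, such that $[F_0^{-o_1}G_0,\dots,F_0^{-o_n}G_0]$ has rank $n$. A \emph{probe} is a block of $\ell=o_n+d$ slots. It is either silent, or it \emph{fires}, which means that it has the symbol $1$ at these offsets and $0$ elsewhere. A probe that starts at slot $j$ and fires contributes
\[
F^{-j}Y_j,\qquad Y_j=\sum_{i=1}^nF^{-o_i}G\zeta^1_{j+o_i},
\]
to the sum
\begin{equation}\label{sum}
\sum_{j\ge0}F^{-j}G\zeta_j^{s_j}.
\end{equation}
Fix a closed ball $U$ about $P_0$ on which the rank condition holds and $\|F^{-1}\|<1$. Let $\Lambda=\max_U\|F\|$. By compactness we have the following two facts.
\begin{itemize}
\item[(F1)] The random vectors $Y_j$ are bounded and have bounded densities, uniformly in $j$ and $P\in U$.
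\item[(F2)] There is $R$ such that every sum \eqref{sum}, for any table and any symbols, has norm at most $R$ and is $R$-Lipschitz in $P\in U$.
\end{itemize}

\textbf{Frames.} Divide the slots into frames of a large length $L$, numbered from $0$, and write $\Phi=F^L$. The first $L_0=\lceil(1-\epsilon)L\rceil$ slots of a frame hold a \emph{data word}, that is, a word with separation $d$ and at most $r_1L$ events. The other slots hold $\lfloor(L-L_0)/\ell\rfloor$ probes, padded with zeros. One of these is the \emph{steering probe}, one is the \emph{correction probe}, and the rest are \emph{smoothing probes}. For large $L$ there are at least $\epsilon L/(2\ell)$ smoothing probes in a frame. Each frame has at most $rL$ events, and the separation is respected, so every sequence of this form is admissible.

Let $\K_0(P)\subset\B(R)$ be the compact set of sums \eqref{sum} over all such sequences in which the correction probes are silent. We shall show that it contains a ball. The data words give a set of nearly full dimension, the smoothing probes give it positive measure, and the steering probes fill its holes.

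The first lemma says that deleting a slot costs at most a factor $|\det F|$ of reachable volume, wherever the slot lies.

\begin{lemma}\label{L1}
Let $(F,G)$ be controllable with $\|F^{-1}\|<1$. For a finite set $T$ of slots, put $W(T)=\sum_{j\ge0,\,j\notin T}F^{-j}G(F^{-j}G)^\top$. Then
\[
\det W(T)\ge|\det F|^{-2|T|}\det W(\emptyset).
\]
\end{lemma}

\begin{proof}
Let $W=W(\emptyset)$ and $W_j=\sum_{i\ge j,\,i\notin T}F^{j-i}G(F^{j-i}G)^\top$. Then $W_0=W(T)$, $0\prec W_j\preceq W$, and $W_j=W$ for large $j$. If $j\in T$, then $\det W_j=|\det F|^{-2}\det W_{j+1}$. If $j\notin T$, then
\[
\det W_j=|\det F|^{-2}\det W_{j+1}\,\det\bigl(I_m+(FG)^\top W_{j+1}^{-1}FG\bigr).
\]
The last factor does not increase when $W_{j+1}$ is replaced by $W$. After that replacement it equals $|\det F|^2$, by the same identity for $T=\emptyset$. Hence $\det W_j\ge\det W_{j+1}$ for $j\notin T$, and the lemma follows.
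\end{proof}

For a data word $c$ in frame $l$, put $X_l(c)=\sum_{j<L_0}F^{-j}G\zeta_{lL+j}^{c_j}$. Let $\mathcal S_l$ be a largest set of data words whose points $\Phi X_l(c)$, evaluated at $P_0$, are at least $2R+2$ apart. Ties are broken by a fixed rule. The sets $\mathcal S_l$ are nonempty, independent and identically distributed.

\begin{lemma}\label{L2}
For every $\eta>0$ and all large $L$, we have $\mathbb E\ln|\mathcal S_0|\ge(H_0-\eta)L$.
\end{lemma}

\begin{proof}
In this proof $P=P_0$, and constants do not depend on $L$.

\emph{Collision probabilities.} Say that $c$ and $c'$ \emph{collide} if $\Phi X_0(c)$ and $\Phi X_0(c')$ lie in the same cube of the unit grid. Consider the columns of $\Phi^{-1}$ together with the columns of $F^{-j}G$ for all $j$ with $c_j\ne c_j'$. Let $M$ be a matrix formed by $n$ of these columns with $|\det M|$ maximal. At most $(mL+n)^n$ matrices $M$ occur in this way. By Cramer's rule, each of the columns $v$ under consideration satisfies $\|M^{-1}v\|_\infty\le1$. Hence $c$ and $c'$ agree on
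\[
T(M)=\{j<L_0:\ \|M^{-1}v\|_\infty>1\text{ for some column $v$ of }F^{-j}G\}.
\]

Suppose that $p$ columns of $M$ come from the matrices $F^{-j}G$. Their coefficients in $X_0(c)-X_0(c')$ are independent of each other and of the other coefficients, and each has density at most $1/2$. The remaining columns of $\Phi M$ are $n-p$ coordinate vectors. Delete the corresponding coordinates and condition on the other coefficients. A collision then forces an affine image of the $p$ coefficients, with determinant $\pm\det(\Phi M)$, to lie in $[-1,1]^p$. Therefore
\begin{equation}\label{col}
\mathbb P(c,c'\text{ collide})\le e^{-H_0L}/|\det M| .
\end{equation}
For $p=0$ the right side equals $1$, so the bound holds in that case too.

\emph{A lower bound for $\det M$.} Write $T=T(M)$. Suppose first that $[0,L_0)\setminus T$ contains $n$ consecutive slots, starting at $i$. Controllability then gives $\|M^{-1}F^{-i}\|\le K$, and we put $T'=T$. Otherwise $|T|\ge\lfloor L_0/n\rfloor\ge L/(2n)$. In this case we put $T'=T\cup[L_0,L)$ and use $\|M^{-1}\Phi^{-1}\|\le n$.

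In both cases $|T'|\le(1+2n\epsilon)|T|$. In both cases the trace of $M^{-1}W(T')M^{-\top}$ is at most $KL$: each data slot outside $T$ contributes at most $nm$, and the later slots outside $T'$ contribute a bounded geometric series. Thus $\det W(T')\le(KL)^n|\det M|^2$. Lemma~\ref{L1} and \eqref{eps} give
\begin{equation}\label{detM}
|\det M|\ge(KL)^{-n/2}e^{-h|T(M)|}.
\end{equation}

\emph{Typical words.} Generate a word of length $L_0$ as follows. A letter is $0$ if one of the preceding $d-1$ letters is nonzero. Otherwise it is nonzero with probability $\varrho/(1-(d-1)\varrho)\in(0,1)$, and then uniform on $\{1,\dots,Q\}$. This source is a finite irreducible aperiodic Markov chain with event frequency $\varrho$ and entropy rate $h$. Write its law as $\pi(c)=\prod_jp_j(c)$, where $p_j(c)$ is the probability of $c_j$ given the earlier letters. Let $\pi_T(c)$ be the probability that a random word agrees with $c$ on $T$. For each fixed $T$,
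\[
\sum_{\pi(c)>0}\pi(c)\,\frac{\pi_T(c)}{\prod_{j\in T}p_j(c)}\le\sum_c\pi_T(c)\prod_{j\notin T}p_j(c)=1 ,
\]
where the equality follows by summing out the letters outside $T$ from last to first. By Markov's inequality, $\pi_T(c)\le e^{\eta L/4}\prod_{j\in T}p_j(c)$ outside a set of exponentially small $\pi$-measure.

The chain mixes geometrically. So $-\sum_{j\in T}\ln p_j$ has mean $h|T|+O(1)$, and its Doob martingale has bounded increments, uniformly in $T$. By Azuma's inequality it is at least $h|T|-\eta L/4$ outside a set of exponentially small measure. The same argument bounds the number of events by $r_1L$. There are only polynomially many sets $T(M)$. Hence there is a set $\mathcal W$ of data words with $\pi(\mathcal W)\ge1/2$ and
\begin{equation}\label{typ}
\pi_{T(M)}(c)\le e^{-h|T(M)|+\eta L/2}\qquad\text{for all $c\in\mathcal W$ and all $M$}.
\end{equation}

\emph{Conclusion.} Let $\Xi$ be the sum of $\pi(c)\pi(c')$ over colliding pairs in $\mathcal W^2$. For each $c$, group the words $c'$ according to $M$. From \eqref{col}, \eqref{detM} and \eqref{typ},
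\[
\mathbb E\,\Xi\le(mL+n)^n(KL)^{n/2}e^{-(H_0-\eta/2)L}.
\]
By the Cauchy--Schwarz inequality, the points $\Phi X_0(c)$ with $c\in\mathcal W$ occupy at least $1/(4\Xi)$ unit cubes. A fixed fraction of these cubes are mutually $2R+2$ apart, so $|\mathcal S_0|\ge1/(K\Xi)$. Jensen's inequality completes the proof.
\end{proof}

Let $\nu_P$ be the law of the total contribution of the smoothing probes when they fire independently with probability $1/2$, the table being held fixed. Put
\[
\mathcal A_i(P)=\bigl\{\omega\in\R^n:\ \|\omega^\top\Phi^{-i}\|\ge1,\ \|\omega^\top\Phi^{-i-1}\|\le2\bigr\}.
\]

\begin{lemma}\label{L3}
There is $\alpha>0$, independent of $L$, with the following property for every large $L$. Almost surely, for all large $i$,
\[
|\widehat{\nu_P}(\omega)|\le e^{-\alpha iL}\qquad\text{for all $P\in U$ and }\omega\in\mathcal A_i(P).
\]
\end{lemma}

\begin{proof}
We have $|\widehat{\nu_P}(\omega)|=\prod_j|\cos(\omega^\top F^{-j}Y_j/2)|$, where $j$ runs over the starting slots of the smoothing probes. Consider the $N\ge\epsilon iL/(2\ell)$ such slots with $j<iL$. For each of them $\|\omega^\top F^{-j}\|\ge1$. By (F1), for $0<\theta<1$ the phase $\omega^\top F^{-j}Y_j$ is within $2\theta$ of $2\pi\mathbb Z$ with probability at most $K\theta$. For fixed $(P,\omega)$ and small $\theta$, the probability that this happens for at least half of the $N$ phases is at most $(4K\theta)^{N/2}$.

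The relevant frequencies satisfy $\|\omega\|\le2\Lambda^{2iL}$, and in this range the phases are $K\Lambda^{2iL}$-Lipschitz in $(P,\omega)$. So the set of relevant pairs contains a net of at most $(K\Lambda^{4iL}/\theta)^{n^2+nm+n}$ points that approximates all phases to within $\theta$. None of these constants depends on $L$. We can therefore choose $\theta$, independently of $L$, so that the union bound over the net is at most $K(\theta)e^{-iL}$.

By the Borel--Cantelli lemma, for all large $i$ and all relevant $(P,\omega)$, at least $N/2$ phases are at distance at least $\theta$ from $2\pi\mathbb Z$. Then $|\widehat{\nu_P}(\omega)|\le\cos(\theta/2)^{\epsilon iL/(4\ell)}$.
\end{proof}

Now set $\eta=\alpha/3$ and fix $L$ so large that Lemmas~\ref{L2} and~\ref{L3} apply. From here on constants may depend on $L$. Choose a closed ball $U_1\subset U$ about $P_0$ on which $\ln|\det F|\le H_0+\eta$, and on which every $\Phi X_l(c)$ is within $1/2$ of its value at $P_0$, for every table.

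\begin{lemma}\label{L4}
Almost surely there is $\rho>0$ such that $\K_0(P)$ contains a ball of radius $\rho$ for every $P\in U_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: a density.} Let $\mu_P$ be the law of $\sum_l\Phi^{-l}X_l(c_l)$, where the $c_l$ are independent and uniform on $\mathcal S_l$. Suppose two sequences of words first differ in a frame $l<i$. By the separation and (F2), their sums differ by $\Phi^{-l-1}w$ with $\|w\|\ge1$. They are thus at least $1$ apart after multiplication by $\Phi^i$. Hence, for every set $D$ of diameter less than $1$,
\begin{equation}\label{frost}
\mu_P(\Phi^{-i}D)\le\prod_{l<i}|\mathcal S_l|^{-1}\le e^{3\eta iL}|\det\Phi|^{-i}.
\end{equation}
The second inequality holds almost surely for all large $i$ and all $P\in U_1$, by Lemma~\ref{L2} and the strong law of large numbers.

Take a real Schwartz function $\phi$ with $\widehat\phi=1$ on $\B(1)$ and $\widehat\phi=0$ outside $\B(2)$. Define
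\[
\phi_i(x)=|\det\Phi|^i\phi(\Phi^ix),\qquad \psi_i=\mu_P*\nu_P*\phi_i,\qquad g_i=\psi_{i+1}-\psi_i .
\]
By \eqref{frost}, $\|\mu_P*\phi_i\|_\infty\le Ke^{\alpha iL}$. Also $\|\mu_P*\phi_i\|_1\le K$, so $\|\mu_P*\phi_i\|_2\le Ke^{\alpha iL/2}$. The transform of $\phi_{i+1}-\phi_i$ vanishes outside $\mathcal A_i(P)$. Put $\beta=\alpha L/8$. Plancherel's theorem and Lemma~\ref{L3} give, almost surely,
\begin{equation}\label{g}
\|g_i\|_2\le Ke^{-\alpha iL/2}\le e^{-3\beta i}\qquad\text{for all large $i$ and all }P\in U_1 .
\end{equation}
So $\psi_i$ converges in $L^2$, uniformly in $P$. Its limit $\psi$ is the density of $\mu_P*\nu_P$, and $\sup_{U_1}\|\psi\|_2<\infty$.

We record two more properties. First, $\psi_i(x)\to0$ at every $x$ outside the support of $\mu_P*\nu_P$, because $\phi$ decays faster than any power. Second, by (F2), $\psi_i$ and $g_i$ are $e^{Ki}$-Lipschitz in $(P,x)\in U_1\times\B(3R)$ for $i\ge1$, with a deterministic $K$.

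\emph{Step 2: steering away from the points where $g_i$ is large.} Let $t$ be an integer, fixed below, and let $I$ be large. For $p\ge0$, let $V_p$ consist of the $t$ contributions of the steering probes in frames
\[
I^2+pt,\ \dots,\ I^2+(p+1)t-1 .
\]
Put $\Sigma_0=\{0\}$ and $\Sigma_p=V_0+\dots+V_{p-1}$. By (F2), every sum of contributions of distinct such probes lies in the ellipsoid $E=\Phi^{-I^2}\B(R)$. Call $(P,x)\in U_1\times\B(2R)$ \emph{quiet} if
\[
\int_{x+E}g_i^2\le e^{-4\beta i}|E|\qquad\text{for all }i\ge I .
\]
This property does not depend on the entries of the steering probes.

We claim that almost surely, for all large $I$, the following holds. For every quiet $(P,x)$ and every $p\ge0$, there is $v\in V_p$ such that
\begin{equation}\label{steer}
|g_i(x-v-w)|\le2e^{-\beta i}\qquad\text{for all $w\in\Sigma_p$ and }2^pI\le i<2^{p+1}I .
\end{equation}

To prove this, fix $I$ and $p$, put $J=2^pI$, and condition on all entries except those that define $V_p$. Fix a quiet pair. The $t$ elements of $V_p$ are independent, and by (F1) their densities are at most $K^{(p+1)t}/|E|$. Call $v$ \emph{bad} if \eqref{steer} fails when its right side is halved. Since $x-v-w\in x+E$, Chebyshev's inequality bounds the probability that a given $v$ is bad by
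\[
t^pK^{(p+1)t}\sum_{i\ge J}e^{-2\beta i}\le e^{-\beta J}.
\]
The last inequality holds for all $p$ once $I$ is large in terms of $t$. So all $t$ elements are bad with probability at most $e^{-t\beta J}$.

For each choice of probes and each $i<2J$, the left side of \eqref{steer} is $e^{KJ}$-Lipschitz in $(P,x)$. By (F2), this $K$ does not depend on $t$. Hence the set of quiet pairs contains a net of at most $e^{K_1J}$ points that approximates all these quantities to within $e^{-2\beta J}$, where $K_1$ does not depend on $t$. Fix $t$ with $t\beta\ge K_1+1$. With probability at least $1-e^{-J}$, every net point has a probe that is not bad. That probe satisfies \eqref{steer} at all the quiet pairs approximated by the net point. Since $\sum_I\sum_pe^{-2^pI}<\infty$, the claim follows from the Borel--Cantelli lemma.

\emph{Step 3: a ball.} Let $c_0=1/(6|\B(R)|)$. The set $\{\psi\ge3c_0\}\cap\B(R)$ carries at least half of the mass of $\psi$, so its measure is at least $1/(4\|\psi\|_2^2)$. On the other hand, by \eqref{g} and Fubini's theorem, the set of $x_*$ for which
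\[
\int_{x_*+3E}g_i^2>e^{-4\beta i}|E|\qquad\text{for some }i\ge I
\]
has measure at most $3^n\sum_{i\ge I}e^{-2\beta i}$. The measure of $\{|\psi_I-\psi|>c_0\}$ also tends to zero, uniformly in $P$. Finally, $e^{KI}\operatorname{diam}E\to0$ uniformly in $P$. We can therefore fix one large $I$ for which Step 2 applies, $\sum_{i\ge I}2e^{-\beta i}\le c_0/2$, and every $P\in U_1$ has a point $x_*\in\B(R)$ such that
\[
(P,x)\text{ is quiet and }\psi_I(x)\ge c_0\qquad\text{for all }x\in x_*+2E .
\]

Let $x\in x_*+E$ and $N\ge0$. We choose probes in \emph{decreasing} order of $p$. Apply \eqref{steer} at $x$ to choose $v_N\in V_N$. Apply it at $x-v_N$ to choose $v_{N-1}\in V_{N-1}$, and continue down to $v_0$. All these base points lie in $x_*+2E$, so they are quiet. Since \eqref{steer} holds for every $w\in\Sigma_p$, no later choice spoils an earlier one. Therefore
\[
|g_i(x-v_0-\dots-v_N)|\le2e^{-\beta i}\qquad(I\le i<2^{N+1}I).
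\]
Let $N\to\infty$ along a subsequence on which each $v_p$ is eventually constant. We obtain a point $y=x-\sum_pv_p\in x_*+2E$ with $|g_i(y)|\le2e^{-\beta i}$ for all $i\ge I$. Then $\psi_i(y)\ge c_0/2$ for all $i\ge I$, so $y$ lies in the support of $\mu_P*\nu_P$. This means that $y$ is a sum of contributions of data words and smoothing probes. Hence $x=y+\sum_pv_p\in\K_0(P)$.

We have shown that $\K_0(P)\supset x_*+E$. This set contains a ball of radius $R\Lambda^{-LI^2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pr}]
Let $\K_l(P)$ be the set $\K_0(P)$ for the table shifted by $lL$ slots. By Lemma~\ref{L4}, there is a deterministic $\rho>0$ for which the following event has positive probability:
\begin{itemize}
\item[$(\mathrm a_l)$] for every $P\in U_1$, the set $\K_l(P)$ contains a ball of radius $\rho$.
\end{itemize}

Firing the correction probe of frame $l-q$ adds $F^{lL-j}Y_j$ to $z_{lL}$, where $j$ is the starting slot of that probe. At $P_0$, the possible values of $Y_j$ include a neighborhood of zero. So for all large $q$, the possible values of this increment include $\B(2R)$. Take a finite $\rho/4$-net of $\B(2R)$ and assign a different large $q$ to each of its points. Let $q_1$ be the largest value used. By continuity, there is a closed ball $U_2\subset U_1$ about $P_0$ for which the following event has positive probability:
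\begin{itemize}
\item[$(\mathrm b_l)$] for every $P\in U_2$, each point of $\B(2R)$ is within $\rho/2$ of the increment to $z_{lL}$ produced by one correction probe in frames $l-q_1,\dots,l-1$.
\end{itemize}

These two events depend on disjoint parts of the table, so their intersection has positive probability. By Birkhoff's ergodic theorem, almost surely the set of $l$ at which both hold has a positive limiting density. Its gaps are therefore $o(l)$. Select from it a sequence $l_1<l_2<\cdots$, taking each time the first element beyond $l_i+q_1$. Put $j_i=l_iL$. Then $j_{i+1}-j_i=o(j_i)$.

Let $P\in U_2$, and choose $y_i\in\B(R)$ with $\B(y_i,\rho)\subset-\K_{l_i}(P)$. The silent sequence shows that $0\in\K_{l_i}(P)$. Hence for each $z_{j_i}\in\B(y_i,\rho)\cup\{0\}$ there is a sequence of frames, with silent correction probes, such that
\[
z_{j_i}=-\sum_{j\ge j_i}F^{j_i-j}G\zeta_j^{s_j}.
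\]
Under these symbols, every later state of \eqref{lin} is the negative of the corresponding tail sum, and so lies in $\B(R)$. Use them on $[j_i,j_{i+1})$, and let $z'$ be the resulting final state. By $(\mathrm b_{l_{i+1}})$, some correction probe in this interval has an increment within $\rho/2$ of $y_{i+1}-z'$. Firing it as well gives $z_{j_{i+1}}\in\B(y_{i+1},\rho/2)$. The intermediate states have norm at most $R'=R+R\Lambda^{Lq_1}$. All the words have the frame structure, so their concatenations are admissible.
\end{proof}

\begin{remark}
Suppose that Assumption~\ref{A} holds and $\Delta H(b)<C(d,1,Q)$. The function $\chi$ is concave. So Theorem~\ref{Th} shows that the infimum of the feasible budgets $r$ is the smallest solution of $\chi(r)=\Delta H(b)$. It depends on $b$, but not on $a$ or $\Gamma$. \citet{ZB} observed a similar dependence on $a$ and $b$ for their algorithm. For a linear plant, scaling $a$ scales the region of attraction, so any bounded set of initial states can be covered.
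\end{remark}

\begin{remark}
The trigger constructed here is not a threshold test. It uses the model and searches a finite but possibly very large set of words. We give no useful bound on the overshoot or on the search. For a single pair $(F,G)$, a finite table suffices: repeat the entries between $j_1$ and $j_2$ periodically, and aim the correction at $y_1$. Each period of \eqref{lin} then maps $\B(y_1,\rho)$ into $\B(y_1,\rho/2)$, and this margin absorbs all sufficiently small persistent disturbances of \eqref{lin}.
\end{remark}

\section{Examples}\label{S4}

\begin{example}\label{ex1}
Consider the system with state delay
\[
y(k+1)=\lambda\tanh(y(k-\tau))+u(k),\qquad \lambda>1 .
\]
Let $\Delta=Q=r=1$ and $d=2$, so that events carry no data and are never consecutive.
\end{example}

With the state $(y(k),\dots,y(k-\tau))$, the linearization is controllable. Its eigenvalues are the roots of $t^{\tau+1}=\lambda$, and all their ratios are roots of unity. By Corollary~\ref{Cor}, local exponential stabilization is possible if and only if $\lambda<(1+\sqrt5)/2$, whatever the delays $\tau$ and $\Gamma$. Every rate with $(1-b)^{\tau+1}>2\lambda/(1+\sqrt5)$ is achieved, and one table serves all $\lambda$, $\tau$ and $\Gamma$.

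\begin{example}\label{ex2}
Consider the scalar system of \citet{ZB},
\[
x(k+1)=1.02\,x(k)+0.1\tanh(x(k))+1.5\,u(k),
\]
with $\Delta=2$, $\Gamma=1$ and $b=0.07$. Their events are at least four steps apart, so we take $d=2$, and we let $Q=1$.
\end{example}

Here $\Delta H(b)=2\ln(1.12/0.93)\approx0.372$, and the smallest solution of $\chi(r)=\Delta H(b)$ is $r\approx0.133$. Thus the limit for events without data is about $200$ events per $3000$ steps in the long run. Any larger budget suffices near the origin, and no decoder can succeed with a smaller one. For scale, \citet{ZB} report between $713$ and $719$ events on $[0,3000]$, each transmitting a real number. Their gain was not tuned to minimize this count.

\begin{example}\label{ex3}
Consider $x(k+1)=1.8\,x(k)+u(k)$ with $b=0.1$, $\Delta=d=1$, $\Gamma=0$ and $Q=2$. We compare a typical table with the constant table $\zeta_j^1=1$, $\zeta_j^2=-1$.
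\end{example}

For the constant table, $z_k=x(k)/(a\gamma^{k-1})$ satisfies $z_{k+1}-2z_k\in\{-1,0,1\}$. Every bounded solution therefore has $|z_k|\le1$. Take $z_0=2^{-p}/3$, which is arbitrarily small. For $k\ge p$ we have $z_k\equiv\pm1/3\pmod1$, so two consecutive silent steps would give $|z_{k+2}|\ge4/3$. Hence the constant table requires $r\ge1/2$. For almost every table, by contrast, any $r$ above the smallest solution of $h_2(r)+r\ln2=\ln2$ suffices. That solution is about $0.227$.

\section{Conclusions}\label{S5}

We have determined when a $C^2$ discrete-time plant with a stabilizable sampled linearization can be locally exponentially stabilized by choosing only when to fire prescheduled impulses. The condition compares the entropy of the plant with the capacity of the event constraints. No decoder can improve it, and almost every table of amplitudes attains it for all such plants at once. Three questions remain open: the case $\Delta H(b)=C$ for a prescribed rate, the construction of efficient triggers that operate near the limit, and an explicit universal table.

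\end{document}
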